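\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}

\newcommand{\eps}{\epsilon}
\newcommand{\E}{\mathbf{E}}
\renewcommand{\P}{\mathbf{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cube}{\{-1,1\}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}

\title{Randomized Constitutions on Many Alternatives\\ Without Unanimity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mossel characterized the deterministic constitutions on strict preferences that satisfy Transitivity and Independence of Irrelevant Alternatives (IIA). We study constitutions whose outcome is a random ranking and whose pairwise probabilities satisfy IIA. Assuming nothing else, we prove that when the number $k$ of alternatives is large, these probabilities are close to those of a lottery over Mossel's constitutions. The approximation holds for every division of the voters and for most pairs of alternatives, and the error tends to zero uniformly in the number of voters. For neutral constitutions it holds for all pairs and all profiles, with error $O(1/\log^2 k)$, which is optimal for three or more voters. For uniformly random profiles and large $k$ we also prove a quantitative version, in which IIA holds only approximately and on average.
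\end{abstract}

\section{Introduction}

Arrow's theorem~\cite{Arrow} leaves open the possibility that a society could do better by choosing its ranking at random. Let $A$ be a set of $k\ge 3$ alternatives. A \emph{ranking} is a strict linear order on $A$, and a \emph{profile} $\sigma=(\sigma(1),\ldots,\sigma(n))$ lists the rankings of $n$ voters. For $a\neq b$, let $x^{ab}\in\cube^n$ have $i$'th coordinate $1$ exactly when voter $i$ prefers $a$ to $b$.

A \emph{randomized constitution} $F$ assigns a random ranking $F(\sigma)$ to each profile, so Transitivity is part of the definition. Its \emph{margins} are
\[
F^{ab}(\sigma)=\P[F(\sigma)\text{ ranks $a$ above $b$}]-\P[F(\sigma)\text{ ranks $b$ above $a$}].
\]
We use the following terms.
\begin{itemize}
\item \emph{IIA.} There are functions $f^{ab}:\cube^n\to[-1,1]$ with $F^{ab}(\sigma)=f^{ab}(x^{ab})$ for all $\sigma$ and all $a\ne b$. We set $f^{aa}=0$. Note that $f^{ba}(x)=-f^{ab}(-x)$.
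\item \emph{Neutrality.} Renaming the alternatives in the profile renames them in the law of the outcome. Under IIA, the functions $f^{ab}$ with $a\neq b$ are then all equal.
\item \emph{Dictator.} A constitution that always returns $\sigma(i)$, or always returns the reverse of $\sigma(i)$, for a fixed voter $i$.
\item \emph{Lottery.} A randomized constitution that draws a deterministic, transitive IIA constitution from a fixed distribution, and then applies it to the profile.
\end{itemize}

Following work of Wilson~\cite{Wilson}, Mossel~\cite{Mossel09} found all the deterministic constitutions that satisfy Transitivity and IIA. The alternatives are divided into \emph{tiers}, which always appear in the same order. Each tier is ranked by its own dictator, except that a tier of size two may be decided by any function of the votes on that pair. Lotteries are therefore completely understood, and they all satisfy IIA.

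A general randomized IIA constitution has more freedom. It may build a new distribution for each profile, as long as the margins agree across profiles, and we will see examples that no lottery reproduces. Our main result says that this freedom disappears as the number of alternatives grows. Write $\E_{a,b}$ for the average over all $k^2$ ordered pairs. For IIA constitutions $F$ and $G$ with margin functions $f^{ab}$ and $g^{ab}$, let
\[
\dist(F,G)=\max_{x\in\cube^n}\E_{a,b}\,|f^{ab}(x)-g^{ab}(x)|.
\]
Throughout, $C$ and $c$ denote positive absolute constants whose values may change from line to line.

\begin{Theorem}\label{thm:main}
For every $0<\eps<1/2$ there is a $k_0(\eps)$ with the following property. If $F$ is a randomized IIA constitution on $k\ge k_0(\eps)$ alternatives and any number $n$ of voters, then there is a lottery $G$ with $\dist(F,G)\le\eps$. The same conclusion holds whenever $k\ge\exp(Cn^3\eps^{-10})$.
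\end{Theorem}

It follows that $\E_\sigma\E_{a,b}|F^{ab}(\sigma)-G^{ab}(\sigma)|\le\eps$ for every distribution of profiles that is invariant under renaming the alternatives, however the voters are correlated. Indeed, all the vectors $x^{ab}$ then have the same law. It also follows that $\E_{a,b}|F^{ab}(\sigma)-G^{ab}(\sigma)|\le 2^n\eps$ at every single profile.

For neutral constitutions we can drop the average over pairs and find the exact order of the error.

\begin{Theorem}\label{thm:neutral}
For every neutral randomized IIA constitution $F$ on $k$ alternatives and any number of voters, there is a lottery $G$ over dictators such that
\[
|F^{ab}(\sigma)-G^{ab}(\sigma)|\le \frac{C}{\log^2k}\qquad\text{for all }\sigma,a,b .
\]
\end{Theorem}

A stated motivation of~\cite{Mossel09} was to obtain quantitative forms of Arrow's theorem. Our third result is such a form for randomized constitutions. Let $\sigma$ be a uniformly random profile. Call $F$ \emph{$\delta$-IIA} if there are functions $f^{ab}:\cube^n\to[-1,1]$, with $f^{aa}=0$, such that
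\[
\E_\sigma\E_{a,b}\,|F^{ab}(\sigma)-f^{ab}(x^{ab})|\le\delta .
\]

\begin{Theorem}\label{thm:quant}
Let $0<\eps<1/2$ and $\delta=\exp(-\eps^{-C})$. If $F$ is a $\delta$-IIA randomized constitution on $k\ge1/\delta$ alternatives and any number of voters, then there is a lottery $G$ such that, for uniform $\sigma$,
\[
\E_\sigma\E_{a,b}\,|F^{ab}(\sigma)-G^{ab}(\sigma)|\le\eps .
\]
\end{Theorem}

Finally, we show that Theorem~\ref{thm:neutral} is sharp, and that an exponential dependence on $1/\eps$ is needed in the other two theorems.

\begin{Theorem}\label{thm:lower}
The following hold for all sufficiently large $k$ and all sufficiently small $\delta>0$.
\begin{itemize}
\item For $n\ge3$ there is a neutral IIA constitution $F$ with $\dist(F,G)\ge c/\log^2k$ for every lottery $G$.
\item For $n\ge2$ there is an IIA constitution $F$ with $\dist(F,G)\ge c/\log k$ for every lottery $G$.
\item For $n\ge2$ and $k\ge1/\delta$ there is a $\delta$-IIA constitution $F$ such that, for uniform $\sigma$ and every lottery $G$, we have $\E_\sigma\E_{a,b}|F^{ab}(\sigma)-G^{ab}(\sigma)|\ge c/\log(1/\delta)$.
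\end{itemize}
\end{Theorem}

The average over pairs in Theorem~\ref{thm:main} cannot be replaced by a maximum: one of these examples, of fixed size, may be placed in a tier above all the other alternatives. All our conclusions concern margins, as does the IIA hypothesis. We make no claim about the full law of the outcome.

The results relate to earlier work as follows.
\begin{itemize}
\item Barber\`a and Sonnenschein~\cite{BS} studied randomized constitutions under IIA and Unanimity, and described their pairwise probabilities by a subadditive power function on coalitions. McLennan~\cite{McLennan} proved that this function is additive when $k\ge6$, so that the margins are those of a random dictatorship. Nandeibam~\cite{Nandeibam} replaced Unanimity by non-imposition and monotonicity. We know of no earlier structure theorem that assumes IIA alone. By Theorem~\ref{thm:lower}, no finite number of alternatives forces exact additivity in this setting.
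\item The closest result without Unanimity that we know of comes from probability. Jacka and Warren~\cite{JW} showed that a random ordering of $\Z$ whose law is invariant under all increasing maps consists of random blocks, each in the natural or the reverse order. In our language this is the case of one voter, infinitely many alternatives, Neutrality, and independence for all subsets of alternatives.
\item Quantitative Arrow theorems were proved by Kalai~\cite{Kalai}, Mossel~\cite{Mossel12} and Keller~\cite{Keller}; see~\cite{FF,AF} for variants and extensions. They concern deterministic rules and a fixed number of alternatives, and Keller's dependence on $\eps$ is polynomial. We do not use these theorems.
\end{itemize}

The proof in~\cite{Mossel09} looks at two pivotal voters and three alternatives. By Theorem~\ref{thm:lower}, no bounded number of alternatives is enough here. We arrange many alternatives in a grid, with one axis for each voter, and compare points at many different distances. A ranking of the grid can follow one axis at all scales, but it has too little complexity to follow a product of two axes at all pairs of scales. This is shown in Section~\ref{sec:neutral}. In Section~\ref{sec:char} an entropy argument finds a scale at which the ranking reveals the tiers. Sections~\ref{sec:quant} and~\ref{sec:lower} prove the last two theorems.

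\section{Additivity and the Neutral Case}\label{sec:neutral}

\subsection{Preliminaries}

Write $[L]=\{0,\ldots,L-1\}$. The \emph{position} of an element in a ranking is the number of elements below it. Signs and products of vectors are taken coordinatewise.

A \emph{table} on a finite set $T$ of \emph{types}, with $m$ voters, is a family of functions $\varphi^{st}:\cube^m\to[-1,1]$ indexed by $s,t\in T$. It is \emph{$\delta$-realized at size $L$} if there is a random ranking of $T\times[L]^m$ in which the margin of $(s,u)$ over $(t,v)$ is within $\delta$ of $\varphi^{st}(\sgn(u-v))$ whenever $u_i\ne v_i$ for all $i$.

Given disjoint nonempty sets of alternatives $(A_t)_{t\in T}$, called \emph{classes}, let $\bar f^{st}(x)$ be the average of $f^{ab}(x)$ over $a\in A_s$ and $b\in A_t$. Each $\bar f^{ss}$ is an odd function. For a map $\iota:\{1,\ldots,n\}\to\{1,\ldots,m\}$ and $y\in\cube^m$, write $y\circ \iota=(y_{\iota(1)},\ldots,y_{\iota(n)})$.

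\begin{Lemma}\label{lem:embed}
Let $F$ satisfy IIA, and suppose that every class has size at least $h\ge L^m$. Then for every $\iota$, the table $y\mapsto\bar f^{st}(y\circ \iota)$ is $(1/h)$-realized at size $L$.
\end{Lemma}

\begin{proof}
Independently for each $t$, choose a uniformly random injection of $\{t\}\times[L]^m$ into $A_t$. Let voter $i$ rank the image of $(t,u)$ according to $u_{\iota(i)}$. Ties are broken arbitrarily and unused alternatives go to the bottom. Apply $F$ and pull the outcome back to $T\times[L]^m$.

If $u$ and $v$ differ in all coordinates, the margin of $(s,u)$ over $(t,v)$ is the average of $f^{ab}(\sgn(u-v)\circ \iota)$ over distinct $a\in A_s$ and $b\in A_t$. Including the pairs with $a=b$ changes this average by at most $1/h$.
\end{proof}

\begin{Lemma}\label{lem:odd}
If an odd function $\zeta:\cube^m\to[-1,1]$ is uniformly within $\beta$ of an affine function, then it is uniformly within $2\beta$ of the margin function of a lottery over dictators.
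\end{Lemma}

\begin{proof}
The odd part $\sum_i\lambda_ix_i$ of the affine function is also within $\beta$ of $\zeta$. Hence $\sum_i|\lambda_i|\le1+\beta$. Dividing by $1+\beta$ costs at most another $\beta$, so assume $\sum_i|\lambda_i|\le1$. With probability $|\lambda_i|$ follow voter $i$, reversed if $\lambda_i<0$. Divide the remaining probability equally between voter $1$ and the reverse of voter $1$.
\end{proof}

We will also use the following theorem, whose constant does not depend on $n$.

\begin{Theorem}[Kalton and Roberts~\cite{KR}]\label{thm:KR}
Let $\nu$ be a real function on the subsets of $\{1,\ldots,n\}$ with $\nu(\emptyset)=0$ and $|\nu(S\cup S')-\nu(S)-\nu(S')|\le\beta$ for all disjoint $S,S'$. Then $\nu$ is uniformly within $45\beta$ of an additive set function.
\end{Theorem}

\subsection{A Ranking Cannot Follow a Product of Voters}

Let $D\ge3$ be an integer and let $N=D^2$. A \emph{step} is a random vector $d$ whose coordinates are independent and satisfy
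\[
\P[d_i=j]=\frac{1/j}{1+1/2+\cdots+1/D},\qquad 1\le j\le D .
\]
We identify $\Z_N$ with $[N]$. If $u$ is uniform in $\Z_N^m$ and independent of $d$, then $u+xd$ is also uniform, for each $x\in\cube^m$. With probability at least $1-m/D$ no coordinate wraps around, and then $u+xd$ compares with $u$ according to the signs $x$.

For $\ell$-bit integers $p$ and $q$, looking at the first bit where they differ gives
\begin{equation}\label{eq:bits}
\sgn(p-q)=\sum_{j=1}^{\ell}\ \sum_{z\in\{0,1\}^{j-1}}\big(1_{z1}(p)1_{z0}(q)-1_{z0}(p)1_{z1}(q)\big),
\end{equation}
where $1_z$ indicates that the binary expansion begins with $z$.

The next lemma tests a ranking against a product of Hilbert kernels. Testing a triangular matrix against such a kernel is classical~\cite{KP}, and tensor powers of the resulting logarithm were used in discrepancy theory in~\cite{MNT}. Tests of rankings at many scales also appear in~\cite{GMR}.

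\begin{Lemma}\label{lem:key}
Let $r\in\{2,3\}$ and let $Y,Y':\Z_N^r\to\R$ be arbitrary. Let $u\in\Z_N^r$ and $x\in\cube^r$ be uniform and let $d$ be a step, all independent. Then
\[
\big|\E\big[x_1\cdots x_r\,\sgn\big(Y(u+xd)-Y'(u)\big)\big]\big|\le\frac{C}{(\log D)^{r-1}} .
\]
\end{Lemma}

\begin{proof}
Define an operator on $L^2(\Z_N^r)$, with the uniform probability measure, by
\[
(H\psi)(u)=\E_{x,d}[x_1\cdots x_r\,\psi(u+xd)].
\]
The characters are eigenvectors, and the eigenvalue at frequency $\xi$ has absolute value $\prod_i|\E\sin(2\pi\xi_id_i/N)|$. For $0<\theta\le\pi$ we have $|\sum_{j\le D}\sin(j\theta)/j|\le1+\pi$. Indeed, the terms with $j\le1/\theta$ contribute at most $1$, and summation by parts bounds the rest by $\theta/\sin(\theta/2)\le\pi$. Therefore $\|H\|\le(5/\log D)^r$.

Together, $Y$ and $Y'$ take at most $2N^r$ values. After an increasing relabeling, these are $\ell$-bit integers with $\ell\le C\log D$. Substitute~\eqref{eq:bits}. For each $j$, the functions $1_z(Y)$ with $z\in\{0,1\}^j$ are the indicators of a partition, so their squared norms sum to $1$. The same is true for $Y'$. By Cauchy--Schwarz, level $j$ contributes at most $\|H\|$. The total is at most $\ell\|H\|$.
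\end{proof}

\subsection{From Three Voters to $n$ Voters}

\begin{Lemma}\label{lem:affine}
Let $F$ satisfy IIA, and suppose that every class has size at least $h\ge3^6$. Then each $\bar f^{st}$ is uniformly within $C/\log h$ of an affine function. If $s=t$, the bound improves to $C/\log^2h$.
\end{Lemma}

\begin{proof}
Let $x_S\in\cube^n$ equal $1$ exactly on $S$, and put $\nu(S)=\bar f^{st}(x_S)-\bar f^{st}(x_\emptyset)$. Given disjoint $S$ and $S'$, let $\iota$ send $S$ to $1$, $S'$ to $2$, and the other voters to $3$. With $\varphi(y)=\bar f^{st}(y\circ \iota)$,
\[
\Delta:=\nu(S\cup S')-\nu(S)-\nu(S')=\sum_{y_1,y_2}y_1y_2\,\varphi(y_1,y_2,-1).
\]
Take $D=\lfloor h^{1/6}\rfloor$, and consider the random ranking of $T\times[N]^3$ from Lemma~\ref{lem:embed}. For $u\in[N]^2$, let $Y(u)$ and $Y'(u)$ be the positions of $(s,(u,0))$ and $(t,(u,1))$. Apply Lemma~\ref{lem:key} with $r=2$ and average over the ranking. Allowing for wrap-around, we get
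\[
|\Delta|/4\le C/\log D+1/h+4/D\le C/\log h .
\]

If $s=t$ then $\varphi$ is odd, and so $\Delta=-4\,\E_y[y_1y_2y_3\varphi(y)]$. For $u\in[N]^3$ let $Y(u)=Y'(u)$ be the position of $(s,u)$. Lemma~\ref{lem:key} with $r=3$ gives
\[
|\Delta|/4\le C/\log^2D+1/h+6/D\le C/\log^2h .
\]
In both cases Theorem~\ref{thm:KR} completes the proof, since an additive function of $S$ is an affine function of $x_S$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:neutral}]
By adjusting $C$ we may assume $k\ge3^6$. Take the single class $A$. If $f$ is the common margin function, then $\bar f=(1-1/k)f$. Apply Lemmas~\ref{lem:affine} and~\ref{lem:odd} to $\bar f$.
\end{proof}

\section{The Characterization Theorem}\label{sec:char}

Without Neutrality, knowing that the margins are nearly affine is not enough. The coefficients vary from pair to pair, and one random system of tiers must account for all of them. We first construct the tiers when the numbers of types and voters are bounded, and then remove both restrictions.

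\subsection{Finding the Tiers}

For probability measures $\nu,\nu'$ on $\R$, let $\Gamma(\nu,\nu')=\E\sgn(Y-Y')$, where $Y\sim\nu$ and $Y'\sim\nu'$ are independent. The following lemma has no IIA hypothesis.

\begin{Lemma}\label{lem:tier}
Let $(\nu_w)_{w\in\Z_N^m}$ be any probability measures on $\R$. Let $w$ be uniform and let $d$ be an independent step. Then
\[
\zeta(x)=\E_{w,d}\,\Gamma(\nu_{w+xd},\nu_w)
\]
is uniformly within $Cm^2/\log D$ of the margin function of a lottery over dictators.
\end{Lemma}

\begin{proof}
The substitution $w\mapsto w+xd$ shows that $\zeta$ is odd. Fix $i\ne j$ and the coordinates of $x$ outside $\{i,j\}$. Condition on the coordinates of $w$ and $d$ outside $\{i,j\}$. Each argument of $\Gamma$ now ranges over a family of measures indexed by $\Z_N^2$. Draw independent samples from all the members of the two families, and call the resulting functions $Y$ and $Y'$. Lemma~\ref{lem:key} gives
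\[
\Big|\sum_{x_i,x_j}x_ix_j\,\zeta(x)\Big|\le\beta:=C/\log D .
\]
Thus the effect on $\zeta$ of changing $x_i$ from $-1$ to $1$ varies by at most $m\beta$ over the cube. So $\zeta$ is within $m^2\beta$ of the affine function that agrees with it at $(-1,\ldots,-1)$ and at the neighbors of that point. Apply Lemma~\ref{lem:odd}.
\end{proof}

For a positive probability vector $\alpha$ on $T$ and $z\in\R^{T\times T}$, write $\|z\|_\alpha=\sum_{s,t}\alpha_s\alpha_t|z^{st}|$. The next proposition is the main step of the paper. It selects a scale by an entropy increment, in the spirit of Tao's proof of the regularity lemma~\cite{Tao}.

\begin{Proposition}\label{prop:round}
Let $0<\eps<1/2$ and $m\ge1$, and let $\alpha$ be a positive probability vector on a finite set $T$. There is an integer $L$ with
\[
\log L\le Cm^2\eps^{-5}\log^2(|T|/\eps)
\]
such that the following holds. For every table $\varphi$ on $T$ with $m$ voters that is $\delta$-realized at size $L$, there is a table $\psi$ with these two properties.
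\begin{itemize}
\item $\|\varphi(x)-\psi(x)\|_\alpha\le\delta+10\eps$ for all $x\in\cube^m$.
\item For any finite set of alternatives with types in $T$, there is a lottery in which any two distinct alternatives, of types $s$ and $t$, have margin function $\psi^{st}$.
\end{itemize}
\end{Proposition}

\begin{proof}
Take $D=\lceil\exp(Cm^2/\eps)\rceil$, so that the error in Lemma~\ref{lem:tier} and the number $2m/D$ are both at most $\eps$. Put $M=\lceil1/\eps\rceil$, $R_0=\lceil C\eps^{-2}\log(|T|/\eps)\rceil$ and $R=R_0^2$. If $C$ is large enough, then
\begin{equation}\label{eq:param}
\log\big((R+1)|T|M\big)\le\eps^2R_0 .
\end{equation}
Let $L=N^R$. This satisfies the stated bound.

\medskip\noindent\emph{Choosing a scale.}
Let $\omega$ be the random ranking that realizes $\varphi$. Independently of each other and of $\omega$, draw a type $\tau\sim\alpha$ and a uniform point $u\in[L]^m$. Let $Y$ be the position of $(\tau,u)$ in $\omega$, plus an independent uniform number in $[0,1)$. This last term removes atoms and does not affect the comparison of distinct points.

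Write the coordinates of $u$ in base $N$. Let $u^{r}\in[N]^m$ be the vector of $r$'th digits, with the most significant first, and put $Q_r=(\omega,u^1,\ldots,u^r)$ for $0\le r\le R$. For each value of $Q_r$ and each $t\in T$, mark $M-1$ points of $\R$ that divide the law of $Y$ given $Q_r$ and $\tau=t$ into $M$ parts of equal mass. Let $\mathcal P_r$ be the partition of $\R$ into intervals by all the marks belonging to $Q_0,\ldots,Q_r$. It is determined by $Q_r$, it refines the earlier partitions, and it has at most $(R+1)|T|M$ intervals. Let $J_r$ be the interval of $\mathcal P_r$ that contains $Y$.

The pair $(Q_r,J_r)$ determines $(Q_{r-1},J_{r-1})$. Hence the mutual information $I_r=I(\tau;Q_r,J_r)$ is nondecreasing in $r$, and it lies between $0$ and $\log|T|$. By~\eqref{eq:param} there is a $q\le R-R_0$ with $I_{q+R_0}-I_q\le\eps^2$. The chain rule and~\eqref{eq:param} give
\[
\sum_{r=q+1}^{q+R_0}I(J_q;u^r\mid\tau,Q_{r-1})
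=I(J_q;u^{q+1},\ldots,u^{q+R_0}\mid\tau,Q_q)\le\eps^2R_0 .
\]
Fix an $r$ whose term in this sum is at most $\eps^2$, and abbreviate $Q=Q_{r-1}$ and $w=u^r$. Then
\begin{equation}\label{eq:info}
I(J_q;w\mid\tau,Q)\le\eps^2,\qquad I(J_r;\tau\mid Q,w,J_q)\le\eps^2 .
\end{equation}
The second inequality holds because its left side is $I_r-I(\tau;Q_r,J_q)\le I_r-I_q$.

The intervals of $\mathcal P_q$ will be the tiers. The first inequality in~\eqref{eq:info} says that the tier hardly depends on $w$. The second says that the location within the tier hardly depends on the type.

\medskip\noindent\emph{Making the independence exact.}
Note that $\tau$, $Q$ and $w$ are independent, and that $Q$ determines $\mathcal P_q$. The following objects depend on $Q$, which we suppress. Let $\nu_{t,w}$ be the law of $Y$ given $Q$, $w$ and $\tau=t$. For $J\in\mathcal P_q$, let
\[
p_t(J)=\P[J_q=J\mid Q,\tau=t],
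\]
and let $\mu_{J,w}$ be the law of $Y$ given $Q$, $w$ and $J_q=J$. If this event has probability zero, let $\mu_{J,w}$ be any atomless law on $J$. Put
\[
\tilde\nu_{t,w}=\sum_{J\in\mathcal P_q}p_t(J)\,\mu_{J,w}.
\]
Compare the distributions that $\nu_{\tau,w}$ and $\tilde\nu_{\tau,w}$ induce on $\mathcal P_r$. By the chain rule, the expected relative entropy of the first with respect to the second is the sum of the two quantities in~\eqref{eq:info}. By Pinsker's and Jensen's inequalities, their expected total variation distance is at most $\eps$.

Every interval of $\mathcal P_r$ has $\nu_{\tau,w}$-mass at most $1/M$. So if $d_\infty$ denotes the supremum distance between distribution functions, then
\begin{equation}\label{eq:kolm}
\E\,d_\infty(\nu_{\tau,w},\tilde\nu_{\tau,w})\le\eps+1/M\le2\eps .
\end{equation}

Let $d$ be an independent step, and define
\[
\varphi_1^{st}(x)=\E_{Q,w,d}\,\Gamma(\nu_{s,w+xd},\nu_{t,w}),\qquad
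\varphi_2^{st}(x)=\E_{Q,w,d}\,\Gamma(\tilde\nu_{s,w+xd},\tilde\nu_{t,w}).
\]
The first is an average of margins of $\omega$, taken between points of types $s$ and $t$ that share their first $r-1$ digits and have $r$'th digits $w+xd$ and $w$. Unless a coordinate wraps around, such points compare according to $x$. Hence
\[
|\varphi_1^{st}(x)-\varphi^{st}(x)|\le\delta+2m/D\le\delta+\eps .
\]
For atomless measures, changing one argument of $\Gamma$ from $\nu$ to $\tilde\nu$ changes its value by at most $2d_\infty(\nu,\tilde\nu)$. The pair $(Q,w+xd)$ has the same law as $(Q,w)$. Therefore~\eqref{eq:kolm} gives $\|\varphi_1(x)-\varphi_2(x)\|_\alpha\le8\eps$.

\medskip\noindent\emph{The lottery.}
For distinct intervals, let $\sgn(J-J')$ be $1$ if $J$ lies to the right of $J'$ and $-1$ otherwise. Expanding the definition of $\varphi_2$ gives
\begin{equation}\label{eq:model}
\varphi_2^{st}(x)=\E_Q\Big[\sum_{J\ne J'}p_s(J)p_t(J')\sgn(J-J')+\sum_Jp_s(J)p_t(J)\,\zeta_{Q,J}(x)\Big],
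\end{equation}
where $\zeta_{Q,J}(x)=\E_{w,d}\,\Gamma(\mu_{J,w+xd},\mu_{J,w})$ does not depend on the types. By Lemma~\ref{lem:tier}, $\zeta_{Q,J}$ is within $\eps$ of the margin function of a lottery $G_{Q,J}$ over dictators. Define $\psi$ by making this replacement in~\eqref{eq:model}. Each entry changes by at most $\eps$, which proves the first property.

For the second property, draw $Q$. Let each alternative, independently, join an interval $J\in\mathcal P_q$ with probability $p_t(J)$, where $t$ is its type. Use the occupied intervals as tiers, in their order on the line, and draw the dictator of tier $J$ from $G_{Q,J}$. None of these choices involves the profile, and the resulting margins are $\psi^{st}$.
\end{proof}

\subsection{Few Types of Alternatives}

\begin{Lemma}\label{lem:types}
Let $0<\eps<1/2$ and $k\ge(C/\eps)^7$. Let $F$ satisfy IIA, and let $\mu$ be a distribution on $\cube^n$ that is invariant under $x\mapsto-x$. Then $A$ has a partition into at most $\exp(C\eps^{-2}\log(1/\eps))$ classes such that
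\[
\E_{x\sim\mu}\E_{a,b}\,|f^{ab}(x)-\bar f^{t(a)t(b)}(x)|\le12\eps,
\]
where $t(a)$ is the class of $a$.
\end{Lemma}

\begin{proof}
Put $\rho(a,a')=\E_{b}\E_{x\sim\mu}|f^{ab}(x)-f^{a'b}(x)|$. Draw $\ell=\lfloor k^{1/3}\rfloor$ independent pairs $(b_j,z_j)$, with $b_j$ uniform in $A$ and $z_j\sim\mu$ independent of it. With probability at least $1-\ell^2/k-2k^2e^{-\eps^2\ell/2}>0$, the $b_j$ are distinct and, by Hoeffding's inequality,
\[
\rho(a,a')\le\eps+\frac1\ell\sum_j|f^{ab_j}(z_j)-f^{a'b_j}(z_j)|\qquad\text{for all }a,a'.
\]
Fix such a sample and let $B=\{b_1,\ldots,b_\ell\}$.

Choose a profile $\sigma$ in which voter $i$ puts $b_j$ below all of $A\setminus B$ if the $i$'th coordinate of $z_j$ is $1$, and above all of $A\setminus B$ otherwise. Then $x^{ab_j}=z_j$ for every $a\notin B$. Draw $\lceil\eps^{-2}\rceil$ independent rankings from $F(\sigma)$, and let $X_{aj}$ be the empirical margin of $a$ over $b_j$. It has mean $f^{ab_j}(z_j)$ and variance at most $\eps^2$. So we can fix the rankings in such a way that
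\[
e_a=\frac1\ell\sum_j|X_{aj}-f^{ab_j}(z_j)|
\]
has average at most $\eps$ over $a\notin B$.

For each $a\notin B$ and each of these rankings, record the fraction of $B$ that lies below $a$, rounded down to a multiple of $\eps$. Alternatives with the same record form a class, and $B$ is one more class. The number of classes is as claimed.

If $a,a'\notin B$ are in the same class, then in each ranking at most $\eps\ell$ elements of $B$ lie between them. Hence $\ell^{-1}\sum_j|X_{aj}-X_{a'j}|\le2\eps$, and $\rho(a,a')\le e_a+e_{a'}+3\eps$. For $a$ uniform in $A$ and $a'$ uniform in its class, we obtain $\E\rho(a,a')\le5\eps+2\ell/k\le6\eps$.

By the symmetry of $\mu$ we also have $\E_a\E_{x\sim\mu}|f^{ab}(x)-f^{ab'}(x)|=\rho(b,b')$. Thus resampling first $a$ and then $b$ within their classes changes $f^{ab}(x)$ by at most $12\eps$ on average. Jensen's inequality finishes the proof.
\end{proof}

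\subsection{Few Groups of Voters}

The next lemma divides the voters into a bounded number of groups, each of which can hand its vote to a random member.

\begin{Lemma}\label{lem:groups}
Let $0<\eps<1/2$, and let $\alpha$ be a positive probability vector on $T$. Let $\varphi$ be a table on $T$ with $n$ voters, each of whose entries is uniformly within $\eps$ of an affine function. Then there are $m\le(C/\eps)^{|T|^2}$, a map $\iota$ of the voters onto $\{1,\ldots,m\}$, and random representatives $i_j\in \iota^{-1}(j)$, such that for every $x$,
\[
\|\varphi(x)-\E\,\varphi(y\circ \iota)\|_\alpha\le4\eps,\qquad\text{where }y=(x_{i_1},\ldots,x_{i_m}).
\]
\end{Lemma}

\begin{proof}
Write the affine approximation as $\Lambda(x)=v_0+\sum_{i=1}^n v_ix_i$, with $v_i\in\R^{T\times T}$. Its entries are bounded by $2$ on the cube, so $\sum_{i\ge1}\|v_i\|_\alpha\le2$. The unit sphere of $\|\cdot\|_\alpha$ can be partitioned into at most $(C/\eps)^{|T|^2}$ sets of diameter at most $\eps$. Group the voters according to the set that contains $v_i/\|v_i\|_\alpha$. The voters with $v_i=0$, if any, form one more group with an arbitrary representative.

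In every other group, choose $i$ with probability $\lambda_i$ proportional to $\|v_i\|_\alpha$. The coefficient of $x_i$ in $\E\Lambda(y\circ \iota)$ is
\[
\lambda_i\sum_{i'}v_{i'}=\|v_i\|_\alpha\sum_{i'}\lambda_{i'}\frac{v_{i'}}{\|v_{i'}\|_\alpha},
\]
where $i'$ ranges over the group of $i$. This is within $\eps\|v_i\|_\alpha$ of $v_i$. Hence $\|\Lambda(x)-\E\Lambda(y\circ \iota)\|_\alpha\le2\eps$. Replacing $\Lambda$ by $\varphi$ costs at most another $2\eps$.
\end{proof}

\subsection{The General Case}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
It suffices to obtain the error $C\eps$. The margin functions $g$ of lotteries form a polytope. The quantity
\begin{equation}\label{eq:minimax}
\E_{x\sim\mu}\E_{a,b}\,|f^{ab}(x)-g^{ab}(x)|
\end{equation}
is continuous, convex in $g$, and linear in the distribution $\mu$. By the minimax theorem, it is enough to find for each $\mu$ a lottery that makes~\eqref{eq:minimax} at most $C\eps$. The inner average is the same at $x$ and $-x$, so we may assume that $\mu$ is symmetric.

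Take the partition from Lemma~\ref{lem:types}, and let $\kappa$ be its number of classes. Let $T$ index the classes of size at least $h=\eps k/\kappa$, and let $\alpha_t$ be proportional to $|A_t|$. The other classes contain at most $\eps k$ alternatives in total.

If $k$ is large in terms of $\eps$, then Lemma~\ref{lem:affine} allows us to apply Lemma~\ref{lem:groups} to $\bar f$. We obtain $m$, $\iota$ and random representatives, with $m$ bounded in terms of $\eps$ alone. Let $L$ be given by Proposition~\ref{prop:round}. It too is bounded in terms of $\eps$, so $h\ge\max(L^m,1/\eps)$ for $k\ge k_0(\eps)$. By Lemma~\ref{lem:embed}, the table $y\mapsto\bar f(y\circ \iota)$ is $\eps$-realized at size $L$. Let $\psi$ be the table provided by the proposition.

Define $G$ as follows. Draw the representatives. Rank the alternatives of the large classes by the lottery belonging to $\psi$, with the representatives as its $m$ voters. Put all other alternatives in a bottom tier ranked by voter $1$. This is a lottery. For distinct $a\in A_s$ and $b\in A_t$, its margin function is $\E\psi^{st}(y)$, where $y=(x_{i_1},\ldots,x_{i_m})$. For every $x$,
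\[
\|\bar f(x)-\E\psi(y)\|_\alpha\le4\eps+11\eps .
\]
The pairs that meet a small class or have $a=b$ form a fraction at most $2\eps+1/k$ of all pairs. Together with Lemma~\ref{lem:types}, this bounds~\eqref{eq:minimax} by $C\eps$.

For the explicit bound, skip the grouping: take $m=n$ and let $\iota$ be the identity. We then need only $k\ge(C/\eps)^7$ and $h\ge\max(L^n,1/\eps)$. Since $\log\kappa\le C\eps^{-2}\log(1/\eps)$, we have
\[
n\log L\le Cn^3\eps^{-9}\log^2(1/\eps)\le Cn^3\eps^{-10}.
\]
So $k\ge\exp(Cn^3\eps^{-10})$ suffices.
\end{proof}

\section{A Quantitative Theorem}\label{sec:quant}

In this section $F$ is $\delta$-IIA with functions $f=(f^{ab})$, and $k\ge1/\delta$. We can no longer choose the profile. We first show that $f$ essentially depends on few voters and few types, and then find the grid inside a random profile.

\subsection{Testing Against a Ranking}

Generate a uniform profile by giving each alternative $a$ an independent uniform point $u_a\in[0,1]^n$. Voter $i$ ranks by the $i$'th coordinate. On $\Omega=A\times[0,1]^n$, with the uniform measure, define the kernel
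\[
K((a,u),(b,v))=f^{ab}(\sgn(u-v)).
\]
For a real kernel $W$ on a probability space, let $\|W\|_{(p)}$ be the $\ell_p$ norm of the singular values of its integral operator. Then $\|W\|_{(4)}\le\|W\|_{(2)}=\|W\|_2$, and
\begin{equation}\label{eq:cycle}
\|W\|_{(4)}^4=\E\,W(z_1,z_2)W(z_3,z_2)W(z_3,z_4)W(z_1,z_4)
\end{equation}
for independent points $z_1,\ldots,z_4$. We regard $k\times k$ matrices as kernels on $A$ with the uniform measure.

\begin{Lemma}\label{lem:test}
Let $W$ be a kernel on $\Omega$ with $\E_{u,v}W((a,u),(b,v))^4\le B^4$ for all $a,b$. Then
\[
|\langle W,K\rangle|\le C\|W\|_{(4)}+CB\delta^{1/4}.
\]
\end{Lemma}

\begin{proof}
Let $X_{ab}=W((a,u_a),(b,u_b))$ for $a\ne b$, and let $X_{aa}=0$. Then $\langle W,K\rangle=\E\,\E_{a,b}X_{ab}f^{ab}(x^{ab})$. By Cauchy--Schwarz, replacing $f^{ab}(x^{ab})$ by $F^{ab}(\sigma)$ changes this by at most $B\sqrt{2\delta}$.

Apply~\eqref{eq:bits}, with $\ell=\lceil\log_2k\rceil$, to the positions in a ranking of $A$. Level $j$ is a matrix of rank at most $2^j$ whose singular values are at most $2^{1-j}$. Its $\|\cdot\|_{(4/3)}$ norm is therefore at most $2^{1-j/4}$. Summing over $j$ and using convexity, the matrix of margins of any random ranking has $\|\cdot\|_{(4/3)}$ norm at most $C$. H\"older's inequality for singular values gives
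\[
|\E_{a,b}X_{ab}F^{ab}(\sigma)|\le C\|X\|_{(4)} .
\]
Expand both $\E\|X\|_{(4)}^4$ and $\|W\|_{(4)}^4$ by~\eqref{eq:cycle}. The terms with four distinct alternatives agree. The other terms form a fraction at most $6/k$, and each has absolute value at most $B^4$. Hence $\E\|X\|_{(4)}\le\|W\|_{(4)}+CBk^{-1/4}$, and the lemma follows.
\end{proof}

\subsection{Few Voters and Few Types}

For a family $g=(g^{ab})$, let $\|g\|_2^2=\E_{a,b}\E_xg^{ab}(x)^2$ with $x$ uniform. Let $\hat g(S)$ be the matrix of Fourier coefficients $\hat g^{ab}(S)=\E_x[g^{ab}(x)\prod_{i\in S}x_i]$. We use two standard facts.
\begin{itemize}
\item \emph{Bonami's inequality}~\cite{Bonami}. A multilinear polynomial $P$ of degree at most $j$ in independent uniform signs satisfies $\|P\|_4\le3^{j/2}\|P\|_2$.
\item \emph{Weak regularity}~\cite{FK}. For a matrix on $A$ with entries in $[-1,1]$ and for $0<\beta<1$, there is a partition of $A$ into at most $\exp(C/\beta^2)$ classes with the following property. For this partition and all its refinements, the difference $X$ between the matrix and its block averages satisfies $|\E_{a,b}1_U(a)1_{U'}(b)X_{ab}|\le\beta$ for all $U,U'\subseteq A$. Fixing $z_3$ and $z_4$ in~\eqref{eq:cycle} then shows that $\|X\|_{(4)}^4\le C\beta$.
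\end{itemize}

Given a partition of $A$ and a set $V$ of voters, let $f_*^{ab}(x)$ be the average of $f^{a'b'}(x')$ over all $a'$ in the class of $a$, all $b'$ in the class of $b$, and all $x'$ that agree with $x$ on $V$.

\begin{Lemma}\label{lem:junta}
Let $0<\eta<1/2$ and suppose that $\delta\le\exp(-C\eta^{-8})$. Then there are a nonempty set $V$ of at most $\eta^{-8}$ voters, and a partition of $A$ into at most $\exp(C\eta^{-40})$ classes, such that $\|f-f_*\|_2\le C\eta$.
\end{Lemma}

\begin{proof}
Put $\gamma=\eta^8$.

\medskip\noindent\emph{High degrees.}
Define $g$ by $\hat g(S)=(1-(1-\gamma)^{|S|})\hat f(S)$. This is $f$ minus its average under rerandomizing each coordinate with probability $\gamma$, so $|g^{ab}|\le2$. Let $W((a,u),(b,v))=g^{ab}(\sgn(u-v))$.

Fix the four alternatives in~\eqref{eq:cycle}. Let $x$ be the sign vector in the first factor, and let $y$ be the triple of sign vectors in the other factors. The variables $\E[x_i\mid y]$ are independent and have mean zero. Their common variance is an absolute constant $\rho^2<1$, since three comparisons around a four-cycle do not always determine the fourth. Thus
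\[
\big\|\E[g^{ab}(x)\mid y]\big\|_2^2=\sum_S\rho^{2|S|}\hat g^{ab}(S)^2\le\max_{j\ge0}(\rho^j\gamma j)^2\le C\gamma^2 .
\]
The other three factors are bounded functions of $y$, so $\|W\|_{(4)}^4\le C\gamma$. Lemma~\ref{lem:test} gives $\langle g,f\rangle=\langle W,K\rangle\le C\eta^2$. Therefore
\begin{equation}\label{eq:high}
\sum_{|S|>1/\gamma}\|\hat f(S)\|_2^2\le C\eta^2 .
\end{equation}

\medskip\noindent\emph{The voters and the classes.}
Let $\mathcal S=\{S:\|\hat f(S)\|_2^2>\gamma2^{|S|}\}$. By Parseval's identity, $\sum_{S\in\mathcal S}2^{|S|}\le1/\gamma$. Let $V$ be the union of the sets in $\mathcal S$, or $\{1\}$ if this union is empty. Both $|\mathcal S|$ and $|V|$ are at most $1/\gamma$.

Apply weak regularity with $\beta=\gamma^2$ to each $\hat f(S)$ with $S\in\mathcal S$, and take the common refinement. It has at most $\exp(C\gamma^{-5})$ classes. From now on let $g$ denote the part of $f-f_*$ of degree at most $1/\gamma$. It is an orthogonal projection of $f$, and
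\begin{equation}\label{eq:coeff}
\|\hat g(S)\|_{(4)}^4\le C\gamma^2\ \text{ for }S\in\mathcal S,\qquad
\|\hat g(S)\|_2\le\|\hat f(S)\|_2\ \text{ for all }S .
\end{equation}

\medskip\noindent\emph{Low degrees.}
Since $\sum_{j\ge1}j^{-4/3}>3$, there is an absolute constant $j_0$ with $Z=\sum_{j\le j_0}j^{-4/3}\ge3$. Put
\[
\Theta(z)=\frac\pi Z\sum_{j=1}^{j_0}j^{-1/3}\sin(2\pi jz).
\]
For independent uniform $u,v\in[0,1]$ we have $\E[\sin(2\pi j(u-v))\sgn(u-v)]=1/(\pi j)$. Hence $\E[\Theta(u-v)\sgn(u-v)]=1$. The kernel $\Theta(u-v)$ has mean zero in each variable. Its singular values are $\pi j^{-1/3}/(2Z)$ for $j\le j_0$, each taken twice, and their fourth powers sum to $\pi^4/(8Z^3)<1/2$.

Now use the test kernel
\[
W((a,u),(b,v))=\sum_S\hat g^{ab}(S)\prod_{i\in S}\Theta(u_i-v_i).
\]
It satisfies $\langle W,K\rangle=\langle g,f\rangle=\|g\|_2^2$. Let $\mathcal H_S$ be the space of functions on $\Omega$ that depend only on $a$ and $(u_i)_{i\in S}$, and have mean zero in each $u_i$ with $i\in S$. The term of $W$ indexed by $S$ maps $\mathcal H_S$ into itself and vanishes on its orthogonal complement. The spaces $\mathcal H_S$ are mutually orthogonal, so by~\eqref{eq:coeff},
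\[
\|W\|_{(4)}^4\le\sum_S2^{-|S|}\|\hat g(S)\|_{(4)}^4
\le C\gamma^2|\mathcal S|+\gamma\sum_{S\notin\mathcal S}\|\hat f(S)\|_2^2\le C\gamma .
\]
The variables $\Theta(u_i-v_i)$ are independent, symmetric and bounded by an absolute constant. Conditioning on their absolute values and applying Bonami's inequality, we may take $B=C^{1/\gamma}$ in Lemma~\ref{lem:test}. This gives
\[
\|g\|_2^2\le C\gamma^{1/4}+C^{1/\gamma}\delta^{1/4}\le C\eta^2 .
\]
The squared norm of the remaining part of $f-f_*$ is at most the sum in~\eqref{eq:high}.
\end{proof}

\subsection{Finding the Grid in a Random Profile}

\begin{proof}[Proof of Theorem~\ref{thm:quant}]
Let $\eta=c\eps$. Take $V$ and the partition from Lemma~\ref{lem:junta}, with $m=|V|$ voters and $\kappa$ classes. Let $T$ index the classes of size at least $h=\eta k/\kappa$, and let $\alpha_t$ be proportional to $|A_t|$. Then $f_*$ defines a table $\varphi$ on $T$ with voter set $V$. Let $L$ be given by Proposition~\ref{prop:round} with accuracy $\eta$.

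The logarithms of $\kappa$ and $L^m$ are bounded by a fixed power of $1/\eps$. So if the constant in $\delta=\exp(-\eps^{-C})$ is large enough, then Lemma~\ref{lem:junta} indeed applies, and $k\ge1/\delta$ gives
\begin{equation}\label{eq:small}
\frac{4\kappa L^{2m}}{h}\le\eta,\qquad \frac{8\kappa^2L^{2m}\delta}{\eta^2}\le\eta .
\end{equation}

Say that $a$ lies in the \emph{cell} $(\lfloor Lu_{a,i}\rfloor)_{i\in V}\in[L]^m$. Let $\mathcal E$ be the event that each class in $T$ has at least $h/(2L^m)$ members in each cell. By Chebyshev's inequality and a union bound, $\mathcal E$ fails with probability at most $4\kappa L^{2m}/h\le1/2$.

Condition on $\mathcal E$. For each $(t,v)\in T\times[L]^m$, independently choose a uniform member of $A_t$ in cell $v$. Restricting $F(\sigma)$ to the chosen alternatives gives a random ranking of $T\times[L]^m$.

Let $a$ and $b$ be chosen for $(s,v)$ and $(t,v')$, where $v$ and $v'$ differ in every coordinate. By symmetry, $(a,b)$ is uniform among the pairs of distinct alternatives in $A_s\times A_t$. The coordinates of $x^{ab}$ in $V$ equal $\sgn(v-v')$. The other coordinates are uniform and independent of $(a,b)$. Hence the conditional expectation of $f^{ab}(x^{ab})$ is within $1/h$ of $\varphi^{st}(\sgn(v-v'))$.

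Given the points of all the alternatives, any particular pair is chosen with probability at most $(2L^m/h)^2$. Therefore, by~\eqref{eq:small},
\[
\E\big[\,|F^{ab}(\sigma)-f^{ab}(x^{ab})|\ \big|\ \mathcal E\big]\le2\,(2L^m/h)^2k^2\delta\le\eta .
\]
So $\varphi$ is $2\eta$-realized at size $L$. Let $G$ use the lottery from Proposition~\ref{prop:round} on the large classes, with voter set $V$, and put the remaining alternatives in a bottom tier. There are at most $\eta k$ of these. Since each $x^{ab}$ is uniform,
\[
\E_\sigma\E_{a,b}|F^{ab}(\sigma)-G^{ab}(\sigma)|\le\delta+\|f-f_*\|_2+12\eta+2(2\eta+1/k)\le C\eta\le\eps .\qedhere
\]
\end{proof}

\section{Constitutions That Are Not Lotteries}\label{sec:lower}

The examples use the rankings of some voters to decide where another voter is followed and where that voter is reversed.

\begin{Lemma}\label{lem:gadget}
Let $B_1,B_1',\ldots,B_p,B_p'$ be disjoint, possibly empty, sets with union $A$, and let $e_1,\ldots,e_p\in\cube$. For every profile there is a random ranking whose margin on $(a,b)$ is $e_jx_1^{ab}/2$ if one of $a,b$ is in $B_j$ and the other is in $B_j'$, and is $0$ on all other pairs.
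\end{Lemma}

\begin{proof}
With probability $1/2$, use the blocks $B_j\cup B_j'$, each ranked by voter $1$ with sign $e_j$. With probability $1/2$, use $B_j$ and $B_j'$ as separate blocks, each ranked by voter $1$ with sign $-e_j$. In both cases order the blocks uniformly at random. For two alternatives in the same set, the two contributions cancel.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
By Mossel's characterization, a deterministic IIA constitution has an affine margin function on every pair that is not a tier of size two. At most $k$ ordered pairs form such tiers. Hence every lottery satisfies $\E_{a,b}|\hat g^{ab}(S)|\le1/k$ when $|S|\ge2$. For any family $f$, any such $S$ and uniform $x$, it follows that
\begin{equation}\label{eq:far}
\E_x\E_{a,b}|f^{ab}(x)-g^{ab}(x)|\ge\E_{a,b}|\hat f^{ab}(S)|-1/k .
\end{equation}

Fix $\ell\ge1$. If $a$ has position $p$ in $\sigma(i)$, call the $\ell$-bit integer $\lfloor2^\ell p/k\rfloor$ its \emph{$i$-code}. For the first two examples take $\ell=\lceil\log_2k\rceil$, so that the code is strictly increasing in the position.

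For the first example, choose $j_2,j_3\in\{1,\ldots,\ell\}$ independently and uniformly. Group the alternatives by the first $j_2-1$ bits of their $2$-codes and the first $j_3-1$ bits of their $3$-codes. Split each group into sets $B_{00},B_{01},B_{10},B_{11}$ according to the next bit of each code. Apply Lemma~\ref{lem:gadget}, matching $B_{11}$ with $B_{00}$ with sign $1$, and $B_{10}$ with $B_{01}$ with sign $-1$.

Two distinct alternatives $a,b$ lie on opposite sides of a match exactly when $j_2$ and $j_3$ are the first places where their respective codes differ. This has probability $\ell^{-2}$, and the sign of the match is then $x_2^{ab}x_3^{ab}$. We obtain a neutral IIA constitution with
\[
f^{ab}(x)=\frac{x_1x_2x_3}{2\ell^2}\qquad(a\neq b).
\]
The first claim follows from~\eqref{eq:far} with $S=\{1,2,3\}$.

For the second example, fix $\chi:A\to\{0,1\}$ taking the value $1$ on $\lfloor k/2\rfloor$ alternatives. Repeat the construction with the single bit $\chi(a)$ in place of the $3$-code, and with $j_3=1$. This gives
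\begin{equation}\label{eq:example}
f^{ab}(x)=\frac{(\chi(a)-\chi(b))\,x_1x_2}{2\ell}.
\end{equation}
Now use~\eqref{eq:far} with $S=\{1,2\}$.

For the third example, use the second construction with $\ell=\lceil\log_2(1/\delta)\rceil$. The margins are given by~\eqref{eq:example}, except that they vanish on pairs with equal $2$-codes. Pairs of distinct alternatives with equal codes form a fraction at most $2^{-\ell}\le\delta$ of all pairs. So the constitution is $\delta$-IIA. By~\eqref{eq:far}, its average distance from every lottery is at least $c/\ell-1/k-\delta\ge c/\ell-2\delta$, which proves the last claim.
\end{proof}

\section{Conclusion and Open Questions}

When there are many alternatives, IIA alone forces the margins of a randomized constitution to be close, on most pairs, to those of a random choice of tiers and dictators. Three questions remain open.

First, for each fixed $n\ge2$ and large $k$, the largest possible distance from a lottery lies between $c/\log k$ and $C(n^3/\log k)^{1/10}$. We do not know the correct exponent.

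Second, the bound on $k_0(\eps)$ that our proof gives uniformly in $n$ is triply exponential in a power of $1/\eps$, because of the grouping in Lemma~\ref{lem:groups}. A single exponential suffices in Theorems~\ref{thm:neutral} and~\ref{thm:quant}, and it may suffice in general.

Third, we control the average error at every individual profile when $n$ is fixed or when the constitution is neutral. We do not know whether this is possible uniformly in $n$ without Neutrality.

\end{document}
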